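\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\GH}{\cG_{\cH}}
\newcommand{\al}{\alpha}
\newcommand{\alst}{\alpha^{\star}}
\newcommand{\alhat}{\widehat{\alpha}}
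\newcommand{\Chat}{\widehat{C}}
\newcommand{\bhat}{\widehat{b}}
\newcommand{\slot}{{\,\cdot\,}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\defeq}{\coloneqq}
\renewcommand{\phi}{\varphi}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}

\title{A Short Proof of the Error Bound for\\ Vector-Valued Random Feature Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the error bound of Lanthaler and Nelsen for ridge regression with vector-valued random features (RF). The features are revealed one at a time. As long as the best regularized risk attained so far is above its target value, the next feature correlates in mean square with the current residual and therefore lowers that risk. This settles the approximation problem with exponentially high probability. The data then enter only through the two sample means in the normal equations. No truncation, symmetrization, or empirical process theory is needed, and the single tail inequality used is proved in full. The original theorem follows under its own conditions on the numbers of features and samples, with smaller constants. The argument also covers unbounded target operators.
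\end{abstract}

\section{Introduction}
A \emph{random feature model} (RFM) approximates an unknown map $\cG\colon\cX\to\cY$ by a linear combination of $M$ randomly drawn maps, whose coefficients are fitted to $N$ noisy samples \cite{RR08}. The fit is an $M$-dimensional convex problem even when $\cX$ and $\cY$ are function spaces, which makes the model useful for operator learning \cite{NS21}.

Lanthaler and Nelsen \cite[Thm.~3.4]{LN23} proved a general guarantee in this setting. With ridge parameter $\lambda$, on the order of $\lambda^{-1}\log(2/\delta)$ features and $\lambda^{-2}\log(2/\delta)$ samples give, with probability $1-\delta$, a squared error of order $\lambda$ plus a misspecification term. Neither count contains a factor $\log(1/\lambda)$ or depends on a dimension. Our aim is to prove this theorem by simpler means.

\paragraph{Related work.}
For scalar outputs, squared error $O(N^{-1/2})$ was obtained with $M\simeq N$ features in \cite{RR08} and with $M\simeq\sqrt N\log N$ in \cite{RR17}; see also \cite{Bach17,Li21}. The recent papers \cite{NM26,Wang26} treat spectral regularization with operator-valued kernels and heavy-tailed noise, respectively. Both keep a logarithmic factor in $M$, so they do not imply the theorem of \cite{LN23}.

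The only proof of that theorem known to us is the original one. It truncates the coefficient function representing the target and samples it to build a comparison model. It then bounds the empirical risk and the norm of the estimator together, using a linear empirical process for the noise. A second, quadratic empirical process leads from the empirical to the population risk.

Our proof adapts ideas from two other lines of work. Tracking the reciprocal of the error as dictionary elements are added is classical for greedy algorithms \cite{DT96,BCDD08}. Griebel and Oswald \cite{GO18} obtained rates in expectation when the elements are drawn at random, and stopping such a recursion at a threshold is a device from randomized coordinate descent \cite{RT14}. We apply these ideas to the regularized risk, and observe that the reciprocal makes progress in bounded steps above the threshold. This gives an exponential tail bound (Prop.~\ref{prop:approx}) that we have not seen derived in this way. For the data, we use the comparison of empirical and population normal equations from the theory of kernel ridge regression \cite{DV05,SZ07}, together with a tail bound of Pinelis--Sakhanenko type \cite{PS86,Pin94}. We claim no novelty for these two tools. Close in spirit is the elementary analysis of ridge regression by Mourtada and Rosasco \cite{MR22}, which gives bounds in expectation for well-specified linear models.

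\paragraph{Contributions.}
Table~\ref{tab:compare} compares the two proofs. The gains are as follows.
\begin{enumerate}[label={(C\arabic*)}]
\item A one-feature-at-a-time argument handles approximation and misspecification together, without constructing or truncating coefficients (Prop.~\ref{prop:approx}).
\item Because this argument controls the \emph{population} risk, the estimator can be compared directly with the population minimizer. Both empirical processes disappear (Prop.~\ref{prop:est}).
\item The resulting bound (Thm.~\ref{thm:main}) does not require a bounded target, and it contains \cite[Thm.~3.4]{LN23}, explicit constants included (Cor.~\ref{cor:LN}).
\end{enumerate}

\paragraph{Outline.}
Sect.~\ref{sec:prelim} fixes the setting. Sect.~\ref{sec:main} states the error bound and deduces the original theorem from it. Sect.~\ref{sec:proof} contains the proof, and Sect.~\ref{sec:conclusion} concludes. The tail inequality is proved in Appendix~\ref{app:concen}.

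\begin{table}[ht]
\caption{Ingredients of the two proofs. The count for \cite{LN23} comprises the numbered results in its Sect.~4 and Appendices A and D.}
\label{tab:compare}
\centering\small\medskip
\begin{tabular}{lll}
\toprule
Task & Lanthaler and Nelsen \cite{LN23} & This paper\\
\midrule
Approximation & truncation, two Bernstein bounds & add one feature at a time\\
Misspecification & a further Bernstein bound & part of the same step\\
Noise, norm of estimator & cross term, linear empirical process & normal equations\\
Generalization & symmetrized quadratic process & part of the same step\\
Concentration & Hilbert and Banach versions, quoted & Euclidean version, proved\\
Auxiliary results & 18 & 3\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
The setting is that of \cite{LN23}.

\paragraph{Notation.}
Inputs $u$ have law $\nu$ on a Polish space $\cX$, and outputs lie in a real separable Hilbert space $\cY$. Feature parameters $\theta$ have law $\mu$ on a measurable space $\Theta$. Outside the appendix, $\norm{\slot}$ and $\ip{\cdot}{\cdot}$ without subscripts refer to $L^2_\nu(\cX;\cY)$. We equip $\R^M$ with the inner product $\ip{\al}{\al'}_M\defeq\frac1M\sum_m\al_m\al_m'$ and its norm $\norm{\slot}_M$. The subexponential norm of a $\cY$-valued random variable is $\norm{\eta}_{\psi_1(\cY)}\defeq\sup_{p\ge1}p^{-1}(\E\norm{\eta}_\cY^p)^{1/p}$.

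\paragraph{Random features and reproducing kernel Hilbert spaces.}
Given a feature map $\phi\colon\cX\times\Theta\to\cY$ and iid draws $\theta_1,\dots,\theta_M$ from $\mu$, the RFM with coefficients $\al\in\R^M$ is
\[
\Phi(u;\al)\defeq\frac1M\sum_{m=1}^M\al_m\phi(u;\theta_m).
\]
The reproducing kernel Hilbert space $\cH$ of $(\phi,\mu)$ consists of the maps $\E_\theta[a(\theta)\phi(\slot;\theta)]$ with $a\in L^2_\mu(\Theta;\R)$. The norm of such a map is the least $L^2_\mu$ norm of a function $a$ representing it. Thus every $\GH\in\cH$ has a coefficient function $a_\cH$ with
\begin{equation}\label{eq:rkhs}
\GH=\E_\theta\bigl[a_\cH(\theta)\phi(\slot;\theta)\bigr]
\quad\text{and}\quad
\norm{\GH}_\cH^2=\E_\theta\bigl[a_\cH(\theta)^2\bigr].
\end{equation}

\paragraph{Random feature ridge regression.}
The data $(u_1,y_1),\dots,(u_N,y_N)$ are iid copies of a pair $(u,y)$ with $u\sim\nu$, and are independent of the features. The target is $\cG(u)\defeq\E[y\mid u]$.

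\begin{definition}[Regularized risks]
For $\lambda>0$, the \emph{empirical} and \emph{population regularized risks} are
\begin{align*}
\cR_N^\lambda(\al)&\defeq\frac1N\sum_{n=1}^N\norm{y_n-\Phi(u_n;\al)}_\cY^2+\lambda\norm{\al}_M^2,\\
\cR^\lambda(\al)&\defeq\norm{\cG-\Phi(\slot;\al)}^2+\lambda\norm{\al}_M^2.
\end{align*}
Their unique minimizers over $\R^M$ are denoted by $\alhat$ and $\alst$, respectively.
\end{definition}

\section{Main results}\label{sec:main}
We state the bound in the form that the proof delivers, and then recover the formulation of \cite{LN23}.

\subsection{Assumptions}
One condition is placed on the features and one on the data.

\begin{assumption}[Bounded features]\label{ass:rf}
The map $\phi$ is measurable, and $\norm{\phi(u;\theta)}_\cY\le1$ for $\nu\otimes\mu$-almost every $(u,\theta)$.
\end{assumption}

\begin{assumption}[Subexponential outputs]\label{ass:data}
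There is $\sigma>0$ such that $\E\exp(\norm{y}_\cY/\sigma)\le3$.
\end{assumption}

By Fubini's theorem, almost every draw of the features satisfies
\begin{equation}\label{eq:bounded}
\norm{\phi(\slot;\theta_m)}_{L^\infty_\nu}\le1\quad\text{for } m=1,\dots,M.
\end{equation}
Assumption~\ref{ass:data} implies $\cG\in L^2_\nu(\cX;\cY)$, but it allows $\cG$ to be unbounded.

\subsection{General error bound}

\begin{theorem}[Regularized population risk bound]\label{thm:main}
Let Assumptions~\ref{ass:rf} and~\ref{ass:data} hold. Fix $\lambda\in(0,1]$, $M,N\in\N$, and any $\GH\in\cH$. With probability at least $1-e^{1-\lambda M}-2e^{1-\lambda^2N}$,
\begin{equation}\label{eq:main}
\norm{\cG-\Phi(\slot;\alhat)}^2+\lambda\norm{\alhat}_M^2
\le365\bigl(\norm{\cG-\GH}^2+\lambda\norm{\GH}_\cH^2\bigr)+72\sigma^2\lambda.
\end{equation}
\end{theorem}

The proof occupies Sect.~\ref{sec:proof}.

\paragraph{Consequences.}
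To obtain the original theorem, it suffices to choose $\sigma$.

\begin{corollary}[{Lanthaler and Nelsen \cite[Thm.~3.4]{LN23}}]\label{cor:LN}
Let Assumption~\ref{ass:rf} hold. Suppose that $\cG=\rho+\GH$ with $\rho\in L^\infty_\nu(\cX;\cY)$ and $\GH\in\cH$, and that $y=\cG(u)+\eta$ with $\E[\eta\mid u]=0$ and $\norm{\eta}_{\psi_1(\cY)}<\infty$. Let $\delta,\lambda\in(0,1)$, $M\ge\lambda^{-1}\log(32/\delta)$, and $N\ge\lambda^{-2}\log(16/\delta)$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:LN}
\E_{u\sim\nu}\norm{\cG(u)-\Phi(u;\alhat)}_\cY^2\le79e^{3/2}\bigl(\norm{\cG}_{L^\infty_\nu}^2+2\beta\bigr)\lambda,
\end{equation}
where
\[
\beta\defeq328\norm{\GH}_\cH^2+2023e^3\norm{\eta}_{\psi_1(\cY)}^2+8\lambda^{-1}\E_{u\sim\nu}\norm{\rho(u)}_\cY^2+18\lambda\norm{\rho}_{L^\infty_\nu}^2.
\]
\end{corollary}

\begin{proof}
Put $g\defeq\norm{\cG}_{L^\infty_\nu}$, which is finite by \eqref{eq:rkhs}, and put $\tau\defeq\norm{\eta}_{\psi_1(\cY)}$ and $\sigma\defeq g+5\tau$. If $\sigma=0$, then $y$, $\cG$, and $\alhat$ vanish and there is nothing to prove. Otherwise Assumption~\ref{ass:data} holds with this $\sigma$. That is clear if $\tau=0$. If $\tau>0$, then convexity of the exponential and $\E\norm{\eta}_\cY^p\le(p\tau)^p\le p!\,(e\tau)^p$ give
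\[
\E e^{\norm{y}_\cY/\sigma}
\le\frac g\sigma\,e+\frac{5\tau}\sigma\E e^{\norm{\eta}_\cY/(5\tau)}
\le\frac g\sigma\,e+\frac{5\tau}\sigma\sum_{p\ge0}(e/5)^p\le3.
\]
The failure probability in Thm.~\ref{thm:main} is at most $e\delta/32+2e\delta/16<\delta$. Since $\sigma^2\le2g^2+50\tau^2$, the right side of \eqref{eq:main} is at most
\[
\bigl(144g^2+365\norm{\GH}_\cH^2+3600\tau^2+365\lambda^{-1}\norm{\rho}^2\bigr)\lambda\le(144g^2+46\beta)\lambda.
\]
This implies \eqref{eq:LN} because $144<79e^{3/2}$.
\end{proof}

In particular, if $\cG\in\cH$ and $\delta$ is fixed, then $M\simeq\sqrt N$ features and $\lambda\simeq N^{-1/2}$ give squared error $O(N^{-1/2})$. The consistency and rate theorems in \cite[Sect.~3.3--3.4]{LN23} are deduced there from \eqref{eq:LN}, and those deductions need no change.

\section{Proof of the main theorem}\label{sec:proof}
We split the regularized population risk at its minimizer:
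\begin{equation}\label{eq:decomp}
\cR^\lambda(\alhat)=\cR^\lambda(\alst)+\bigl[\cR^\lambda(\alhat)-\cR^\lambda(\alst)\bigr].
\end{equation}
The first term depends only on the features (Sect.~\ref{sec:approx}). The second is bounded with the features held fixed (Sect.~\ref{sec:est}).

\subsection{Bounding the approximation error}\label{sec:approx}
The first proposition says that the sampled features compete, up to a factor of five, with any fixed element of $\cH$.

\begin{proposition}[Approximation error bound]\label{prop:approx}
In the setting of Thm.~\ref{thm:main}, let $\rho\defeq\cG-\GH$ and $A\defeq\norm{\rho}^2+\lambda\norm{\GH}_\cH^2$. Then
\[
\Pr\bigl\{\cR^\lambda(\alst)>5A\bigr\}\le e^{1-\lambda M}.
\]
\end{proposition}

\begin{proof}
For $0\le m\le M$, let $\al^{(m)}$ minimize $\cR^\lambda$ among the vectors in $\R^M$ supported on the first $m$ coordinates. Write
\[
J_m\defeq\cR^\lambda(\al^{(m)})\quad\text{and}\quad r_m\defeq\cG-\Phi(\slot;\al^{(m)}).
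\]
Then $J_0\ge\dots\ge J_M=\cR^\lambda(\alst)$. Both $J_m$ and $r_m$ are determined by $\theta_1,\dots,\theta_m$, and $\E_m$ denotes expectation conditional on these parameters. For $m<M$, let $c_m\defeq\ip{r_m}{\phi(\slot;\theta_{m+1})}$ be the correlation of the residual with the next feature. By \eqref{eq:bounded}, $c_m^2\le\norm{r_m}^2\le J_m$. Put $s\defeq1+\lambda M$.

\emph{Correlation lowers the risk.} Changing coordinate $m+1$ of $\al^{(m)}$ from $0$ to $Mt$ subtracts $t\phi(\slot;\theta_{m+1})$ from the residual and adds $\lambda Mt^2$ to the penalty. Hence
\begin{equation}\label{eq:descent}
J_{m+1}\le\min_{t\in\R}\bigl(J_m-2tc_m+st^2\bigr)=J_m-c_m^2/s.
\end{equation}

\emph{A large risk forces correlation.} The function $t\mapsto\cR^\lambda(t\al^{(m)})$ is stationary at $t=1$, so $\lambda\norm{\al^{(m)}}_M^2=\ip{r_m}{\Phi(\slot;\al^{(m)})}$. Adding $\norm{r_m}^2$ and using \eqref{eq:rkhs} gives
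\[
J_m=\ip{r_m}{\cG}=\ip{r_m}{\rho}+\E_m\bigl[a_\cH(\theta_{m+1})c_m\bigr]
\le\norm{\rho}\sqrt{J_m}+\norm{\GH}_\cH\sqrt{\E_mc_m^2}.
\]
By the Cauchy--Schwarz inequality in $\R^2$,
\begin{equation}\label{eq:corr}
J_m^2\le A\bigl(J_m+\lambda^{-1}\E_mc_m^2\bigr).
\end{equation}

\emph{Iteration.} On the event $\{J_m>5A\}$, define $\xi_m\defeq5Ac_m^2/J_m^2$. Then $0\le\xi_m\le1$, and \eqref{eq:corr} gives $\E_m\xi_m\ge5\lambda(1-A/J_m)\ge4\lambda$. As $e^{-x}\le1-x/2$ on $[0,1]$, it follows that $\E_me^{-\xi_m}\le e^{-2\lambda}$. If also $J_{m+1}>5A$, then \eqref{eq:descent} gives
\[
\frac{5As}{J_{m+1}}-\frac{5As}{J_m}\ge\frac{5As\,(J_m-J_{m+1})}{J_m^2}\ge\xi_m.
\]
Now set $V_m\defeq\exp(-5As/J_m)$ if $J_m>5A$, and $V_m\defeq0$ otherwise. In the first case $V_{m+1}\le V_me^{-\xi_m}$, and in the second $V_{m+1}=0$. In both, $\E_mV_{m+1}\le e^{-2\lambda}V_m$. Since $V_0\le1$, and $V_M\ge e^{-s}$ whenever $J_M>5A$, we conclude that
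\[
\Pr\{J_M>5A\}\le e^s\E V_M\le e^{s-2\lambda M}=e^{1-\lambda M}.\qedhere
\]
\end{proof}

\begin{remark}[Why no truncation is needed]
The Monte Carlo coefficients $a_\cH(\theta_m)$ may have only two finite moments, which is why they are truncated in \cite[Lem.~4.3]{LN23}. Here they are never used as coefficients. The function $a_\cH$ serves only to bound the conditional mean of $\xi_m$ from below, and $\xi_m$ lies in $[0,1]$ whatever the tails of $a_\cH$.
\end{remark}

\subsection{Bounding the estimation error}\label{sec:est}
The vectors $\alhat$ and $\alst$ solve linear systems whose coefficients differ by $O(\lambda)$. The penalty makes these systems stable under perturbations of that size.

\begin{proposition}[Estimation error bound]\label{prop:est}
In the setting of Thm.~\ref{thm:main}, fix features satisfying \eqref{eq:bounded}. With probability at least $1-2e^{1-\lambda^2N}$ over the data,
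\[
\cR^\lambda(\alhat)-\cR^\lambda(\alst)\le36\lambda\bigl(\sigma+\norm{\alst}_M\bigr)^2.
\]
\end{proposition}

\begin{proof}
Let $\Phi_u\colon(\R^M,\norm{\slot}_M)\to\cY$ be the linear map $\al\mapsto\Phi(u;\al)$. Its squared Hilbert--Schmidt norm is $\frac1M\sum_m\norm{\phi(u;\theta_m)}_\cY^2\le1$. Therefore $\norm{\Phi_u^*\Phi_u}_\HS\le1$ and $\norm{\Phi_u^*y}_M\le\norm{y}_\cY$ almost surely. Consider the sample means
\[
\Chat\defeq\frac1N\sum_{n=1}^N\Phi_{u_n}^*\Phi_{u_n}
\quad\text{and}\quad
\bhat\defeq\frac1N\sum_{n=1}^N\Phi_{u_n}^*y_n,
\]
with expectations $C$ and $b=\E_u[\Phi_u^*\cG(u)]$. Apply Lem.~\ref{lem:concen} to them with $K=1$ and $K=\sigma$, respectively. With the stated probability,
\begin{equation}\label{eq:means}
\norm{\Chat-C}_\HS\le3\lambda\quad\text{and}\quad\norm{\bhat-b}_M\le3\sigma\lambda.
\end{equation}

The normal equations are $(\Chat+\lambda)\alhat=\bhat$ and $(C+\lambda)\alst=b$. Hence $d\defeq\alhat-\alst$ solves
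\[
(\Chat+\lambda)d=(\bhat-b)+(C-\Chat)\alst.
\]
Put $B\defeq\sigma+\norm{\alst}_M$. By \eqref{eq:means}, the right side has norm at most $3\lambda B$. As $\Chat$ is positive semidefinite, $\norm{d}_M\le3B$. Expanding the quadratic $\cR^\lambda$ about its minimizer now yields
\begin{align*}
\cR^\lambda(\alhat)-\cR^\lambda(\alst)=\ip{d}{(C+\lambda)d}_M
&=\ip{d}{(\Chat+\lambda)d}_M+\ip{d}{(C-\Chat)d}_M\\
&\le3B\cdot3\lambda B+3\lambda(3B)^2=36\lambda B^2.\qedhere
\end{align*}
\end{proof}

\subsection{Combining the bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The data are independent of the features, so Prop.~\ref{prop:est} applies conditionally on the features. By a union bound, its conclusion and the bound $\cR^\lambda(\alst)\le5A$ of Prop.~\ref{prop:approx} hold together with probability at least $1-e^{1-\lambda M}-2e^{1-\lambda^2N}$. On this event, \eqref{eq:decomp} and $\lambda\norm{\alst}_M^2\le\cR^\lambda(\alst)$ give
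\[
\cR^\lambda(\alhat)\le\cR^\lambda(\alst)+72\lambda\bigl(\sigma^2+\norm{\alst}_M^2\bigr)
\le73\,\cR^\lambda(\alst)+72\sigma^2\lambda\le365A+72\sigma^2\lambda.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Each size condition in the theorem of Lanthaler and Nelsen has a direct explanation. Every new feature contracts the potential $V_m$ in mean by a factor $e^{-2\lambda}$, which accounts for $M\gtrsim\lambda^{-1}\log(2/\delta)$. Two sample means must be accurate to order $\lambda$, which accounts for $N\gtrsim\lambda^{-2}\log(2/\delta)$. Boundedness of the target, whose relaxation was suggested in \cite[Sect.~6]{LN23}, plays no role.

Unlike the original proof, ours uses the normal equations of the square loss, although it treats $\Chat$ only as a vector in a Euclidean space and needs no random matrix theory. We have not addressed other losses or fast rates under capacity conditions.

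\appendix
\section{Concentration of measure}\label{app:concen}
The following is a version of the dimension-free Bernstein inequality of \cite{PS86}. We prove it so that the paper relies on no quoted estimate. The method is that of \cite{PS86,Pin94}, with $\exp\sqrt{1+\norm{x}^2}$ in place of $\cosh\norm{x}$.

\begin{lemma}[Concentration of a sample mean]\label{lem:concen}
Let $Z,Z_1,\dots,Z_N$ be iid random vectors in a finite-dimensional real inner product space, with $\E e^{\norm{Z}/K}\le3$ for some $K>0$. For every $\lambda\in(0,1]$,
\[
\Pr\biggl\{\norm[\bigg]{\frac1N\sum_{n=1}^NZ_n-\E Z}>3K\lambda\biggr\}\le e^{1-\lambda^2N}.
\]
\end{lemma}

\begin{proof}
Let $f(x)\defeq\sqrt{1+\norm{x}^2}$ and $\psi(t)\defeq\sum_{p\ge2}t^p/p!$. For vectors $x$ and $z$, put $v\defeq x/f(x)$ and $\Delta\defeq f(x+z)-f(x)$. As $f(x)$ is the norm of $(1,x)$, we have $|\Delta|\le\norm{z}$. Squaring $f(x+z)=f(x)+\Delta$ gives
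\begin{equation}\label{eq:step}
0\le\frac{\norm{z}^2-\Delta^2}{2f(x)}=\Delta-\ip{v}{z}\le\frac{\norm{z}^2-\Delta^2}{2}.
\end{equation}
Thus $\Delta+\Delta^2/2\le\ip{v}{z}+\norm{z}^2/2$. Using $\Delta^p\le\norm{z}^p$ in the remaining terms of the exponential series, we obtain $e^\Delta\le1+\ip{v}{z}+\psi(\norm{z})$.

Take $z=W\defeq\lambda Z/K$. Since $\E\psi(\norm{W})\le\lambda^2\E\psi(\norm{Z}/K)\le2\lambda^2$, every fixed $x$ satisfies
\[
\E e^{f(x+W)}\le e^{f(x)}\bigl(1+\ip{v}{\E W}+2\lambda^2\bigr)
\le e^{f(x)+\ip{v}{\E W}+2\lambda^2}\le e^{f(x+\E W)+2\lambda^2}.
\]
The last step is the lower bound in \eqref{eq:step} with $z=\E W$. Now let $S_n\defeq(\lambda/K)\sum_{i\le n}(Z_i-\E Z)$. Conditioning on $S_{n-1}$ and taking $x=S_{n-1}-\E W$ shows that $\E e^{f(S_n)}\le e^{2\lambda^2}\E e^{f(S_{n-1})}$. As $f(S_0)=1$, it follows that $\E e^{\norm{S_N}}\le e^{1+2\lambda^2N}$. Markov's inequality gives $\Pr\{\norm{S_N}>3\lambda^2N\}\le e^{1-\lambda^2N}$, which is the assertion.
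\end{proof}

\end{document}
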